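# Fisher Information Determines the Worst-Case Error of Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Bradley-Terry (GBT) model is specified by its root law, the distribution of a comparison between two equal alternatives. We determine how this law limits the accuracy of score estimation. We assume that it is known and symmetric, and that directly compared alternatives have scores at most $B$ apart. The total range of the scores is unrestricted. The *price* of a root law is the minimax ratio of squared error to effective resistance on the worst graph with $N$ comparisons. We prove that the price converges to, and never exceeds, the largest translation Fisher information among the exponential tilts of the root law of size at most $B$. Effective resistance therefore governs the error on all graphs exactly when this information is finite. For finite $N$, we characterize the price up to constants. It has order $N$ for every fixed finite scale, including the classical Bradley-Terry model, and order $(\log N/\log\log N)^2$ for the uniform law. On explicit graphs, the error on a given score difference vanishes for the uniform law and diverges for every fixed finite scale. The characterization extends to estimators on which each comparison has bounded influence, and to estimators that are monotone in a strengthened sense satisfied by the usual GBT estimator. For the uniform law, this monotonicity raises the price to order $N^{1/3}$.

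## Introduction

Chess servers and sports leagues mostly pair opponents of similar strength. Two alternatives of very different quality are then linked only through long chains of comparisons. Whoever collects such data must also decide what a comparison records: a winner, a grade on a finite scale, or a position on a slider.

The GBT models of Fageot et al. (2024) describe all these formats through one distribution, the root law. Their maximum a posteriori (MAP) estimator is monotone and, for bounded comparisons, Lipschitz-resilient. That work leaves open both the statistical error on a general comparison graph and the role of the root law.

One might expect the root law to affect only a constant. Indeed, for every root law, the Cramér-Rao bound on a score difference is within constant factors of the effective resistance between the two alternatives. We show that this expectation fails, because small biases add up along chains. Whether they can be removed depends on the smoothness of the root law.

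### Contributions

Throughout, the root law $f$ is known and symmetric, and the scores of compared alternatives differ by at most $B$. We measure squared error in units of effective resistance. The minimax value on the worst graph with $N$ comparisons is the price $\Pi_f(N)$.

Our main result (Theorem 1) is the exact formula
$$\sup_N\Pi_f(N)=\lim_{N\to\infty}\Pi_f(N)=\sup_{|\vartheta|\le B}\int\frac{f_\vartheta'(x)^2}{f_\vartheta(x)}\,dx ,$$
where $f_\vartheta$ is the law of a comparison at score difference $\vartheta$. The derivative is taken in the *comparison value*, whereas the Cramér-Rao bound differentiates in the *score*. When the right side is finite, one least-squares computation achieves this bound on every connected graph, even with a single comparison per pair. If $f$ is also log-concave, a refined estimator attains the Cramér-Rao bound as soon as the effective resistances across edges tend to zero (Theorem 2).

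Second, we reduce the price at finite $N$, up to constants, to an optimization over functions of one variable (Theorem 3). The reduction remains valid for estimators that are resilient to edits, monotone, or both. Our monotonicity adds to that of Fageot et al. a clause on bridges, which their estimator satisfies.

Third, we evaluate the price for all the root laws listed by Fageot et al. (Theorems 4 and 5, Table 1). Every fixed finite scale has the largest possible order, $N$. For a scale with $K$ equally spaced levels, the price falls to $N^{o(1)}$ at the threshold $K\sim\frac12\log N/\log\log N$. The uniform law has a polylogarithmic price, which becomes $N^{1/3}$ under monotonicity. Beta laws with parameter $\beta>2$ have a bounded price even under monotonicity.

### Related Works

Hendrickx, Olshevsky, and Saligrama (2019) connected Bradley-Terry estimation to effective resistance when each pair is compared many times. Chen (2023) obtained pairwise resistance bounds under the same local bound on scores as ours, with a compatibility condition that holds given enough repetitions. Recent guarantees for general graphs (Han, Luo, and Xu 2026; Yang and Ma 2026) need a spectral gap that is at least logarithmic, and they depend on the total score range. Han, Tang, and Xu (2024) treat non-binary outcomes on random graphs. For globally bounded scores, Shah et al. (2016) found that cardinal and ordinal measurements have the same rates up to constants. Least squares on cardinal comparisons is a standard method (Jiang et al. 2011; Singh, Iliopoulos, and Davidov 2024). To our knowledge, no earlier work identifies the comparison formats for which resistance governs the error on all graphs.

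The closest work in method is that of Polyanskiy and Wu (2019). They show by convex duality that additive estimators of separable functionals are optimal up to constants. The unconstrained lower bound in Theorem 3 is essentially an instance of their result. We borrow their use of Ky Fan's theorem and of complex interpolation. Our argument instead starts from the Hoeffding (1948) projection of an arbitrary estimator. This yields the exact constant and preserves monotonicity and resilience.

The unbiasedness of $-f'/f$ for a natural parameter is a classical form of Stein's identity (Hudson 1978). Theorem 2 is a network analogue of the convergence of Fisher information in the central limit theorem (Johnson and Barron 2004). It uses Stein kernels as constructed by Courtade, Fathi, and Pananjady (2019). Theorem 5(d) uses moment matching, in the spirit of Lepski, Nemirovski, and Spokoiny (1999).

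### Outline

We begin with the model and the definition of the price. The next two sections state the exact formula and the constrained characterization. Examples and open questions follow. All proofs are in the Appendix.

## GBT Models on a Comparison Graph

This section fixes the notation and introduces the estimators that give our upper bounds.

### The Setting

A *root law* is a symmetric probability law $f\ne\delta_0$ on $\mathbb R$ such that $M(\vartheta)=\int e^{\vartheta x}df(x)$ is finite for all $\vartheta$. Note that $M\ge1$. We set
$$\Phi=\log M,\qquad f_\vartheta(dx)=e^{\vartheta x-\Phi(\vartheta)}f(dx).$$
A law and its density share the same symbol. Comparisons take values in the set $\mathcal X$ obtained from the support of $f$ by removing its extreme points if they have zero mass.

A *comparison graph* $G$ is a finite connected loopless multigraph on a set $\mathcal A$ of alternatives, with $N\ge1$ edges. Each edge $e=(ab)$ is oriented arbitrarily. For $\theta\in\mathbb R^{\mathcal A}$, we write $\theta_{st}=\theta_s-\theta_t$ and $\theta_e=\theta_{ab}$. In the $f$-GBT model, the comparisons $r_e\sim f_{\theta_e}$ are independent. A large $r_{ab}$ favors $a$, and $r_{ba}=-r_{ab}$. We fix $B>0$ and assume that the scores lie in
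$$\Theta_B(G)=\{\theta:\ |\theta_e|\le B\text{ for every edge }e\}.$$

Let $\Delta$ be the Laplacian of $G$. For $s\ne t$, the potential $u=\Delta^+(\mathbf 1_s-\mathbf 1_t)$ defines the unit current $\varphi^{st}_e=u_e$ and the effective resistance $R(s,t)=u_{st}$. We use the standard facts (Lyons and Peres 2016)
$$\sum_e\varphi_e^{st}\theta_e=\theta_{st},\qquad \sum_e(\varphi^{st}_e)^2=R(s,t),\qquad|\varphi_e^{st}|\le1. \tag{1}$$

### The Price of a Root Law

An estimator is a Borel map $\hat\theta:\mathcal X^N\to\mathbb R^{\mathcal A}$. It may depend on $f$, $B$ and $G$.

**Definition 1.** The *price* of an estimator on $G$ is
$$\mathrm{price}(\hat\theta)=\max_{s\ne t}\ \sup_{\theta\in\Theta_B(G)}\frac{\mathbb E_\theta[(\hat\theta_{st}-\theta_{st})^2]}{R(s,t)}.$$
The price of $f$ is $\Pi_f(N)=\max_G\inf_{\hat\theta}\mathrm{price}(\hat\theta)$, where $G$ ranges over the comparison graphs with $N$ edges.

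### Least Squares on Transformed Comparisons

For a function $T:\mathcal X\to\mathbb R$ and $r\sim f_\vartheta$, let
$$\mathrm{var}(T)=\sup_{|\vartheta|\le B}\mathbb V_\vartheta[T(r)],\qquad \mathrm{bias}(T)=\sup_{|\vartheta|\le B}|\mathbb E_\vartheta[T(r)]-\vartheta|.$$
For odd $T$, let $\hat\theta^T$ be the zero-sum minimizer of $\sum_e(\theta_e-T(r_e))^2$.

**Proposition 1.**

(a) *On every graph, $\mathrm{price}(\hat\theta^T)\le\mathrm{var}(T)+N\,\mathrm{bias}(T)^2$. In particular, $T=0$ gives $\Pi_f(N)\le B^2N$.*

(b) *For every graph, pair and estimator, $\sup_{\theta\in\Theta_B(G)}\mathbb E_\theta[(\hat\theta_{st}-\theta_{st})^2]\ge c_0R(s,t)$. The constant $c_0>0$ depends only on $B$ and an upper bound on $M(B+1)$.*

A bounded price thus means that the minimax error has order $R(s,t)$ for every pair in every graph. A price of order $N$ is the order obtained by ignoring the data.

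## The Exact Price of a Root Law

In this section, we compute the limit of the price and compare it with the Cramér-Rao bound.

### Translation Fisher Information

If a law $g$ has a locally absolutely continuous density, let $J(g)=\int_{g>0}(g')^2/g$. Otherwise let $J(g)=\infty$. Define
$$J_B(f)=\sup_{|\vartheta|\le B}J(f_\vartheta).$$

**Proposition 2.** *There is a function $T$ with $\mathrm{var}(T)<\infty$ and $\mathrm{bias}(T)=0$ if and only if $J_B(f)<\infty$. In that case, $T$ equals $S=-f'/f$ almost everywhere, and $\mathbb V_\vartheta[S(r)]=J(f_\vartheta)$ for $|\vartheta|\le B$.*

### The Main Theorem

**Theorem 1.** *For every root law $f$ and every $B>0$,*
$$\sup_N\Pi_f(N)=\lim_{N\to\infty}\Pi_f(N)=J_B(f)\in(0,\infty]. \tag{2}$$
*If $J_B(f)<\infty$, then $\hat\theta^S$ has price at most $J_B(f)$ on every graph. The identity (2) also holds if the price of an estimator is replaced by the supremum of $\mathbb E_\theta\|\hat\theta-\theta\|_2^2/\operatorname{Tr}\Delta^+$ over zero-sum $\theta\in\Theta_B(G)$.*

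The lower bound covers all estimators, including biased and nonlinear ones. From any estimator on a long path, the proof extracts a function of a single comparison. This function has a small bias, and its variance is almost bounded by the price. Proposition 2 then forces its weak limit to be $S$.

### Recovering the Cramér-Rao Bound

Let $R_\theta(s,t)$ be the effective resistance when edge $e$ has conductance $v_e=\Phi''(\theta_e)$. This is the Cramér-Rao bound for $\theta_{st}$. It is classical that $J(f_\vartheta)\ge1/\Phi''(\vartheta)$, with equality only for Gaussian laws. By Theorem 1, the Cramér-Rao bound thus underestimates the worst-case error for every non-Gaussian root law.

For log-concave laws of finite information, the gap closes on graphs that are locally well connected. The vector $W$ of net results, $W_a=\sum_{(ab)}r_{ab}$, is a sufficient statistic. Hence $\tilde\theta=\mathbb E[\hat\theta^S\mid W]$ is an unbiased estimator of score differences, with price at most $J_B(f)$. For $e=(ab)$, write $R_e=R(a,b)$.

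**Theorem 2.** *Let $f$ be log-concave with $J_B(f)<\infty$. For every $G$, $\theta\in\Theta_B(G)$ and $s\ne t$,*
$$R_\theta(s,t)\le\mathbb E_\theta[(\tilde\theta_{st}-\theta_{st})^2]\le R_\theta(s,t)+44\,J_B(f)\sum_e\varphi_e^2R_e ,$$
*where $\varphi$ is the unit current from $s$ to $t$ for the conductances $v_e$. Along any sequence of such instances with $\max_eR_e\to0$, the variable $(\tilde\theta_{st}-\theta_{st})/\sqrt{R_\theta(s,t)}$ has variance tending to $1$ and converges in law to $\mathcal N(0,1)$.*

No spectral gap is needed, and $\max_eR_e$ may vanish arbitrarily slowly. We do not study the cost of computing $\tilde\theta$.

## The Price of Monotonicity and Resilience

We now fix $N$ and restrict attention to estimators that respond predictably when a comparison is edited.

### Two Constraints on Estimators

**Definition 2.** Let $\delta$ be the change in $\hat\theta$ when one comparison $r_{ab}$ is increased. The estimator is *monotone* if, for every such edit,

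1. $\delta_a\ge0\ge\delta_b$, and
2. when $(ab)$ is a bridge, $\delta_s\ge\delta_t$ for all $s$ on the side of $a$ and $t$ on the side of $b$.

It is *$L$-edit-resilient* if $|\delta_s-\delta_t|\le L$ for every such edit and all $s,t$.

Clause 1 is the monotonicity of Fageot et al. (2024). Clause 2 concerns two groups linked by a single comparison: a better result for one group must not make it lose ground to the other. Our lower bounds for monotone estimators use clause 2. Edit-resilience is weaker than their Lipschitz-resilience, which uses the Euclidean norm and also covers added and removed comparisons. Our lower bounds therefore apply to their notion, while our upper bounds concern only ours.

**Proposition 3.** *The estimator $\hat\theta^T$ is monotone if $T$ is nondecreasing, and $L$-edit-resilient if $\sup T-\inf T\le L$. The MAP estimator, which minimizes $\|\theta\|_2^2/(2\sigma^2)+\sum_e(\Phi(\theta_e)-r_e\theta_e)$, is monotone. It is $4r_{\max}\sigma^2$-edit-resilient if $\mathcal X\subset[-r_{\max},r_{\max}]$.*

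### Reduction to One Dimension

Let $\mathcal K$ be one of four classes of estimators: all of them, the monotone ones, the $L$-edit-resilient ones, or those with both properties. Define $\Pi_f^{\mathcal K}(N)$ by restricting the infimum in Definition 1 to $\mathcal K$. Let $\mathcal T(\mathcal K)$ be the set of odd functions that satisfy the corresponding conditions of Proposition 3.

**Theorem 3.** *For every root law, every $N\ge1$ and each of the four classes,*
$$c\,\Lambda\le\Pi^{\mathcal K}_f(N)\le\Lambda,\qquad\text{where }\Lambda=\inf_{T\in\mathcal T(\mathcal K)}\big\{\mathrm{var}(T)+N\,\mathrm{bias}(T)^2\big\}.$$
*The constant $c>0$ depends only on $B$ and an upper bound on $M(B+1)$. The lower bound already holds on the path with $N$ edges.*

**Corollary 1.** *If $f$ is log-concave and $J_B(f)<\infty$, the price among monotone estimators also tends to $J_B(f)$. For every root law and every fixed $L$, the price among $L$-edit-resilient estimators has order $N$.*

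In particular, for bounded comparisons and a fixed prior variance, the MAP estimator has price at least of order $N$ on paths.

## Examples of GBT Models

Table 1 summarizes the results of this section. The symbol $\asymp$ denotes equality as $N\to\infty$ up to factors that depend on $f$ and $B$.

| Root law | Price | Price among monotone estimators |
|---|---|---|
| Gaussian, variance $\sigma_0^2$ | $\to1/\sigma_0^2$ | $\to1/\sigma_0^2$ |
| Beta, $\beta>2$ | $\to J_B(f)<\infty$ | $\to J_B(f)$ |
| Beta, $\beta=2$ | $\asymp\log\log N$ | not determined here |
| Beta, $\beta<2$, $\beta\neq1$ | $\asymp(\log N/\log\log N)^{4-2\beta}$ | not determined here |
| Uniform ($\beta=1$) | $\asymp(\log N/\log\log N)^2$ | $\asymp N^{1/3}$ |
| Poisson | $N^{1-o(1)}$ | $N^{1-o(1)}$ |
| Binary, or $K$-nary with $K$ fixed | $\asymp N$ | $\asymp N$ |

*Table 1: Prices of the root laws listed by Fageot et al. (2024).*

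### The Beta and Uniform Models

The Beta root law has density proportional to $(1-x^2)^{\beta-1}$ on $(-1,1)$, with $\beta>0$. The uniform case $\beta=1$ is the one reported in use on the Tournesol platform.

**Theorem 4.**

(a) *For the Beta root law, the price is bounded if $\beta>2$. It has order $\log\log N$ if $\beta=2$, and order $(\log N/\log\log N)^{4-2\beta}$ if $\beta<2$.*

(b) *For the uniform law, the price among monotone estimators has order $N^{1/3}$. Among monotone $L$-edit-resilient estimators, it has order $N^{1/3}+N/L^2$, uniformly in $L\ge2$.*

By (b), no tuning of the prior variance gives the Uniform-GBT MAP estimator a price of smaller order than $N^{1/3}$.

*Remark.* For $\beta>2$, the optimal transformation is $S(x)=2(\beta-1)x/(1-x^2)$. On a path, maximum likelihood uses $(\Phi')^{-1}$ instead. The two functions differ, since their slopes at $0$ are $2\beta-2$ and $2\beta+1$. By Proposition 2, $(\Phi')^{-1}$ has nonzero bias or infinite variance. Taking all $\theta_e$ equal shows that maximum likelihood has price at least of order $N$, even for these smooth laws.

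### Discrete Models

The $K$-nary root law is uniform on $K$ equally spaced points from $-1$ to $1$. Rounding a Uniform-GBT comparison to $K$ equal bins gives a $K$-nary-GBT comparison, with scores multiplied by $(K-1)/K$. The two models can thus be read as two recordings of the same judgment.

**Theorem 5.**

(a) *If $f$ has finite support, then $\Pi_f(N)\asymp N$.*

(b) *If $f$ is supported on an arithmetic progression, then $\Pi_f(N)=N^{1-o(1)}$.*

(c) *For the $K$-nary law with $K=(\kappa+o(1))\log N/\log\log N$ and $\kappa>0$, the price is $N^{\max(1-2\kappa,\,0)+o(1)}$.*

(d) *Fix an integer $q\ge2$. Let $G_\ell$ consist of $\ell^q$ internally disjoint paths of length $\ell$ from $s$ to $t$. If $f$ has finite support, there is $c=c(f,B,q)>0$ such that, for large $\ell$, every estimator satisfies*
$$\sup_{\theta\in\Theta_B(G_\ell)}\mathbb E_\theta[(\hat\theta_{st}-\theta_{st})^2]\ge c\,\ell^2 .$$

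In (d), $R(s,t)=\ell^{1-q}$. By Theorem 4, the uniform law allows a squared error $O(\ell^{1-q}\log^2\ell)$ on the same graphs, which tends to zero. After rounding to any fixed number of equal bins, no estimator improves on the guess $\hat\theta_{st}=0$ by more than a constant factor in the worst case.

## Conclusion and Future Perspective

When only the score differences across edges are bounded, the worst-case error of a GBT model is set by the translation Fisher information of its tilted root law. Log-concave laws of finite information allow an estimator that is simple, monotone and rate-optimal on every graph. Under the uniform law, monotonicity costs a polynomial factor. Fixed finite scales lose a factor of order $N$ with or without it.

Our separations use long graphs on which the total score range grows. They make no claim about globally bounded scores. We have not determined the price of clause 1 of Definition 2 alone, nor the price of an unknown root law. It would also be useful to describe the individual graphs on which a given finite scale suffices.

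# Appendix

## Proofs of Propositions 1 to 3

*Proof of Proposition 1.* (a) The normal equations give $\hat\theta^T=\Delta^+\sum_{e=(ab)}T(r_e)(\mathbf 1_a-\mathbf 1_b)$, so
$$\hat\theta^T_{st}=\sum_e\varphi^{st}_eT(r_e). \tag{3}$$
By (1), the variance is at most $\mathrm{var}(T)R(s,t)$. The absolute bias is at most $\mathrm{bias}(T)\sum_e|\varphi_e^{st}|\le\mathrm{bias}(T)\sqrt{NR(s,t)}$.

(b) Let $\bar v=\max_{[-B,B]}\Phi''\le4M(B+1)$ and $\gamma^2=\min(B^2,1/(4\bar v))$. Take $\theta=\gamma u/\sqrt{R(s,t)}$, where $u$ is the potential of the unit current. Then $\sum_e\theta_e^2=\gamma^2$, so $\pm\theta\in\Theta_B(G)$. The Kullback-Leibler divergence between the two data laws is
$$\sum_e2\theta_e\Phi'(\theta_e)\le2\bar v\gamma^2\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two targets are $\pm\gamma\sqrt{R(s,t)}$, so the two-point bound gives a maximal risk of at least $\gamma^2R(s,t)/2$. ∎

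*Proof of Proposition 2.* Suppose that $J_B(f)<\infty$. Then $f_\vartheta'=(\vartheta-S)f_\vartheta$, and this function is integrable by Cauchy-Schwarz. Since $f_\vartheta$ is also integrable, $\int f'_\vartheta=0$. Hence $\mathbb E_\vartheta S=\vartheta$ and $\mathbb V_\vartheta S=J(f_\vartheta)$.

Conversely, suppose that $\mathrm{var}(T)<\infty$ and $\int Te^{\vartheta x}df=\vartheta M(\vartheta)$ on $[-B,B]$. Both sides are analytic for $|\operatorname{Re}\vartheta|<B$, so they agree on the imaginary axis. By uniqueness of Fourier transforms, the distributional derivative of $f$ is the finite signed measure $-Tf$. Thus $f$ has a density of bounded variation. Then $Tf$ is an integrable function, so this density is absolutely continuous and $T=-f'/f$. Finally, $J(f_\vartheta)=\mathbb V_\vartheta T\le\mathrm{var}(T)$. ∎

*Proof of Proposition 3.* If $T(r_{ab})$ changes by $\varepsilon$, then $\hat\theta^T$ changes by $\delta=\varepsilon\Delta^+(\mathbf 1_a-\mathbf 1_b)$. For $\varepsilon\ge0$, this zero-sum vector is largest at $a$ and smallest at $b$, by the maximum principle. This gives clause 1. By (3), $\delta_{st}=\varepsilon\varphi^{st}_{ab}$. This equals $\varepsilon$ in the situation of clause 2, and its absolute value is always at most $|\varepsilon|$.

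For the MAP estimator, increase $r_{ab}$ by $\varepsilon>0$ and subtract the two optimality equations. This gives
$$(\sigma^{-2}I+\Delta_w)\delta=\varepsilon(\mathbf 1_a-\mathbf 1_b),$$
where $\Delta_w$ is the Laplacian whose weights $w_e>0$ are secant slopes of $\Phi'$. The inverse of such a matrix has entries $n_{cc}\ge n_{cd}\ge0$ (Fageot et al. 2024, Lemma 1), which gives clause 1. Moreover, $|\delta_{st}|\le\sqrt2\|\delta\|_2\le2\sigma^2\varepsilon$, which gives the resilience bound.

If $(ab)$ is a bridge, put $\gamma=\varepsilon-w_{ab}\delta_{ab}$. The system splits into two systems of the same type, with right sides $\gamma\mathbf 1_a$ and $-\gamma\mathbf 1_b$. If $\gamma<0$, then $\delta_{ab}\le0$, so $\gamma\ge\varepsilon$, a contradiction. Hence $\delta\ge0$ on the side of $a$ and $\delta\le0$ on the side of $b$. ∎

## Proofs of Theorems 1 and 3

On a path with $N$ edges oriented from $s$ to $t$, the edge differences $\vartheta_1,\dots,\vartheta_N$ vary freely in $[-B,B]$. Their sum is $\theta_{st}$, and $R(s,t)=N$.

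**Lemma 1.** *Let $\psi:\mathcal X^N\to\mathbb R$ satisfy $\mathbb E[(\psi-\sum_i\vartheta_i)^2]\le\rho N$ for all $(\vartheta_i)\in[-B,B]^N$. Fix $|\vartheta_*|\le B$ and $0<\eta\le1/2$, and let*
$$\mu=(1-2\eta)f_{\vartheta_*}+\tfrac\eta2(f_B+f_{-B}).$$
*There are a function $T$ and a constant $z$ such that*
$$\|T\|_{L^2(\mu)}\le\sqrt\rho+B\sqrt{8\eta},\qquad\mathrm{bias}(T-z)\le\eta^{-1}\sqrt{\rho/N}. \tag{4}$$
*If $\psi$ is nondecreasing in each variable, then $T$ can be taken nondecreasing. If changing one variable changes $\psi$ by at most $L$, then $T$ can be taken with oscillation at most $L$. The two properties can be kept together.*

*Proof.* **Step 1: a compact set of candidates.** For $|\vartheta|\le B$, we have $e^{\vartheta x}\le2\cosh(Bx)$, so
$$f_\vartheta\le(2M(B)/\eta)\,\mu. \tag{5}$$
Let $\mathcal U$ be the set of $T\in L^2(\mu)$ that satisfy the norm bound in (4) and have a version with the required shape properties. It is convex and bounded.

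It is also closed. A convergent sequence has a subsequence that converges almost everywhere, and the pointwise upper limit of that subsequence inherits the shape properties. In the monotone case, this limit is finite at every $x\in\mathcal X$, because both $(-\infty,x]$ and $[x,\infty)$ have positive mass. Hence $\mathcal U$ is weakly compact.

**Step 2: a candidate for each pair of priors.** Fix probability laws $\pi_0,\pi_1$ on $[-B,B]$. For $y\in[0,1]$, define
$$\nu_y=(1-2\eta)\delta_{\vartheta_*}+\tfrac\eta2(\delta_B+\delta_{-B})+\eta\big((1-y)\pi_0+y\pi_1\big).$$
Let $m_y$ be its mean. Its variance is at most $2\eta(2B)^2=8\eta B^2$.

Draw the $\vartheta_i$ independently from $\nu_y$. The comparisons are then independent with common law $p_y=\int f_\vartheta\,d\nu_y\ge\mu$. Let $g(y)=\mathbb E\psi$ under this law. The risk assumption and the triangle inequality give
$$|g(y)-Nm_y|\le\sqrt{\rho N},\qquad\mathbb V[\psi]\le N\big(\sqrt\rho+B\sqrt{8\eta}\big)^2. \tag{6}$$
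Define
$$T_y(x)=\frac1N\sum_{i=1}^N\mathbb E[\psi\mid r_i=x]-g(y).$$
The variables $\mathbb E[\psi\mid r_i]-g(y)$ are the projections of $\psi$ on mutually orthogonal subspaces of centered variables. Their variances therefore sum to at most $\mathbb V[\psi]$. By convexity,
$$\|T_y\|^2_{L^2(\mu)}\le\|T_y\|^2_{L^2(p_y)}\le\mathbb V[\psi]/N.$$
Integrating out the other variables preserves the shape properties, so $T_y\in\mathcal U$.

Since $p_y$ is affine in $y$, both $g(y)$ and $T_y$ are polynomials in $y$. The product rule gives
$$g'(y)=N\eta\int\mathbb E_\vartheta[T_y]\,d(\pi_1-\pi_0)(\vartheta).$$
The average $\bar T=\int_0^1T_y\,dy$ belongs to $\mathcal U$. Set
$$F(T;\pi_0,\pi_1)=\int(\mathbb E_\vartheta[T]-\vartheta)\,d(\pi_1-\pi_0)(\vartheta).$$
Integrating $g'$ and using (6), we obtain
$$F(\bar T;\pi_0,\pi_1)=\frac{g(1)-g(0)-N(m_1-m_0)}{N\eta}\le\frac2\eta\sqrt{\frac\rho N}. \tag{7}$$

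**Step 3: one candidate for all pairs.** The function $F$ is affine in $T$ and in $(\pi_0,\pi_1)$. By (5), it is weakly continuous in $T$. For such a function on the product of a compact convex set and a convex set, the theorem of Fan (1953) gives
$$\min_{T\in\mathcal U}\ \sup_{\pi_0,\pi_1}F=\sup_{\pi_0,\pi_1}\ \min_{T\in\mathcal U}F.$$
So a single $T\in\mathcal U$ satisfies the bound (7) for all pairs. Taking point masses shows that $\vartheta\mapsto\mathbb E_\vartheta[T]-\vartheta$ has oscillation at most $2\eta^{-1}\sqrt{\rho/N}$. Let $z$ be the midpoint of its range. ∎

*Proof of Theorem 1.* If $J_B(f)<\infty$, then $S$ is odd, and Propositions 1 and 2 give $\mathrm{price}(\hat\theta^S)\le J_B(f)$.

Let $N\rho_N$ be the minimax risk for the difference between the endpoints of a path with $N$ edges. Since $\rho_N\le\Pi_f(N)$, it suffices to show that $\liminf\rho_N\ge J_B(f)$. Suppose that $\liminf\rho_N<\rho<\infty$. Fix $\vartheta_*$ and $\eta<1/2$.

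Along a subsequence of values of $N$, Lemma 1 gives functions that are bounded in $L^2(\mu)$. A further subsequence converges weakly to some $T$ that satisfies the same norm bound. By (4) and (5), $\mathrm{var}(T)<\infty$ and $\mathbb E_\vartheta[T]-\vartheta$ is constant on $[-B,B]$. Proposition 2, applied to $T$ minus this constant, gives
$$(1-2\eta)J(f_{\vartheta_*})=(1-2\eta)\mathbb V_{\vartheta_*}[T]\le\|T\|_{L^2(\mu)}^2\le\big(\sqrt\rho+B\sqrt{8\eta}\big)^2 .$$
Letting $\eta\to0$ and taking the supremum over $\vartheta_*$ yields $J_B(f)\le\rho$. This proves (2).

For the Euclidean loss, we use
$$\sum_{s<t}x_{st}^2\le|\mathcal A|\,\|x\|_2^2,\qquad\sum_{s<t}R(s,t)=|\mathcal A|\operatorname{Tr}\Delta^+ .$$
The first relation is an equality for zero-sum $x$, so the upper bound follows from the pairwise one.

For the lower bound, fix $0<\rho<J_B(f)$ and choose $n$ with $\rho_n>\rho$. The model on a path of length $n$ is dominated, and both the parameters and the estimates can be confined to compact sets. Its minimax risk is therefore the supremum of its Bayes risks (Strasser 1985, §46). Choose a prior with Bayes risk at least $\rho n$.

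On a path of length $N$, use this prior independently on consecutive blocks of $n$ edges, and set the leftover differences to zero. The blocks remain independent under the posterior, so posterior variances add. The Bayes risk for each $\theta_{st}$ is thus at least $\rho(R(s,t)-3n)$. The average of $R(s,t)$ over pairs is $(N+2)/3$. Summing over pairs and letting $N\to\infty$ concludes the proof. ∎

*Proof of Theorem 3.* The upper bound follows from Propositions 1 and 3. For the lower bound, take an estimator in $\mathcal K$ with finite price $\rho$ on the path, and let $\psi=\hat\theta_{st}$ for the endpoints. Every edge is a bridge, so $\psi$ has the corresponding shape properties. Lemma 1 with $\eta=1/2$, together with (5), gives
$$\mathrm{var}(T)\le4M(B)(\sqrt\rho+2B)^2,\qquad N\,\mathrm{bias}(T-z)^2\le4\rho .$$
Replace $T-z$ by its odd part $(T(x)-T(-x))/2$. Since $f$ is symmetric, this preserves both bounds and the shape properties. Proposition 1(b) gives $\rho\ge c_0$, so $\Lambda\le C\rho$, with $C$ depending only on the stated quantities. ∎

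*Proof of Corollary 1.* If $f$ is log-concave, then $S$ has an odd nondecreasing version, so $\hat\theta^S$ is monotone.

For the second claim, the odd functions with $|T|\le L/2$ form a weakly compact subset of $L^2(f_B+f_{-B})$. On this set, $\mathrm{bias}$ is weakly lower semicontinuous, so it attains its minimum. If the minimum were zero, the identity $\mathbb E_\vartheta T=\vartheta$ would extend analytically to all real $\vartheta$. This is impossible for bounded $T$. Hence $\Lambda\asymp N$, and Theorem 3 applies. ∎

## Proof of Theorem 2

The lower bound is the Cramér-Rao inequality. For the upper bound, fix $\theta$ and write
$$J=J_B(f),\qquad S_e=S(r_e)-\theta_e,\qquad X_e=(r_e-\Phi'(\theta_e))/v_e.$$

**Stein kernels.** A log-concave law on $\mathbb R$ with variance $v$ satisfies $\mathbb V[g]\le12v\,\mathbb E[(g')^2]$ for Lipschitz $g$ (Bobkov 1999). Hence $|\mathbb E[X_eg(r_e)]|\le\sqrt{12}\,\|g'(r_e)\|_{2}$. By the Riesz representation theorem, there is a function $h_e$ of $r_e$ with
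$$\mathbb E[X_eg(r_e)]=\mathbb E[(1+h_e)g'(r_e)],\qquad\mathbb E[(1+h_e)^2]\le12 .$$
Taking $g(x)=x$ gives $\mathbb Eh_e=0$, so $\mathbb Eh_e^2\le11$. Integration by parts also gives $\mathbb E[S_eg(r_e)]=\mathbb E[g'(r_e)]$ for bounded Lipschitz $g$.

**Variables with zero conditional mean.** For $\xi\in\mathbb R^{\mathcal A}$, let $\chi=e^{i\xi\cdot W}=\prod_ee^{i\xi_er_e}$. If an integrable variable $U$ satisfies $\mathbb E[U\chi]=0$ for all $\xi$, then $\mathbb E[U\mid W]=0$.

We have $\mathbb E[S_e\chi]=i\xi_e\mathbb E[\chi]$ and $\sum_e(\varphi_e-\varphi^{st}_e)\xi_e=0$. Together with (3), this gives
$$\tilde\theta_{st}-\theta_{st}=\mathbb E\Big[\sum_e\varphi_eS_e\Bigm|W\Big].$$

Call $e=(ab)$ *good* if $R_e\le1/2$. For such an edge and $d\ne e$, set $\alpha_{ed}=\varphi_d^{ab}/(1-R_e)$. Since $\varphi_e^{ab}=R_e$, (1) gives
$$\sum_{d\ne e}\alpha_{ed}\xi_d=\xi_e,\qquad\sum_{d\ne e}\alpha_{ed}^2=\frac{R_e}{1-R_e}\le2R_e .$$
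Let $U_e=X_e-S_e-h_e\sum_{d\ne e}\alpha_{ed}S_d$. By independence and the two Stein identities,
$$\mathbb E[U_e\chi]=i\Big(\xi_e-\sum_{d\ne e}\alpha_{ed}\xi_d\Big)\mathbb E[h_e\chi]=0 .$$

**The variance bound.** Adding $\sum_{e\text{ good}}\varphi_eU_e$ inside the conditional expectation gives $\tilde\theta_{st}-\theta_{st}=\mathbb E[Y\mid W]$, where
$$Y=\sum_{e\text{ good}}\varphi_eX_e+\sum_{e\text{ not good}}\varphi_eS_e-Q,\qquad Q=\sum_{e\text{ good}}\sum_{d\ne e}\varphi_e\alpha_{ed}h_eS_d .$$
Each product $h_eS_d$ is orthogonal to all functions of one comparison. It is also orthogonal to every other product except possibly $h_dS_e$. Hence the three parts of $Y$ are orthogonal, and
$$\mathbb EQ^2\le2\cdot11J\sum_{e\text{ good}}\varphi_e^2\cdot2R_e .$$
The first part has variance at most $\sum_e\varphi_e^2/v_e=R_\theta(s,t)$. An edge that is not good contributes at most $J\varphi_e^2\le2J\varphi_e^2R_e$. Conditional expectation does not increase the second moment, so the bound follows.

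**The limit law.** Suppose that $\max_eR_e\to0$, so that all edges are eventually good. The $v_e$ are bounded above and below. Hence $\sum_e\varphi_e^2=O(R_\theta(s,t))$ and $\mathbb EQ^2=o(R_\theta(s,t))$.

Write $\varphi_e=v_eu_e$, where $u$ is the potential of $\varphi$. Then
$$Z=\sum_e\varphi_eX_e=u\cdot(W-\mathbb EW)$$
has variance $R_\theta(s,t)$, and $\tilde\theta_{st}-\theta_{st}=Z-\mathbb E[Q\mid W]$. By (1) and Cauchy-Schwarz, $u_e^2\le R_e\sum_du_d^2=o(R_\theta(s,t))$ uniformly in $e$. The comparisons have bounded third moments, so Lyapunov's central limit theorem applies to $Z$. ∎

## Proofs for the Examples

By Theorem 3, it suffices to estimate $\Lambda$, except in Theorem 5(d). For laws supported in $[-1,1]$, the constant of Theorem 3 depends only on $B$. We write $\|\cdot\|$ for the norm of $L^2(f)$. For odd $T$, we have $\|T\|^2\le\mathrm{var}(T)$.

### Test Functions

**Lemma 2.** *Let $f$ be supported in $[-1,1]$.*

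(a) *If $P(x)=\sum_jc_je^{\vartheta_jx}$ with all $|\vartheta_j|\le B$, then*
$$\Big|\int(TP-P')\,df\Big|\le e^B\,\mathrm{bias}(T)\sum_j|c_j|.$$

(b) *Suppose that the support of $f$ has more than $k\ge1$ points. Let $D_k$ be the maximum of $(\int Q'df)^2$ over polynomials $Q$ of degree at most $k$ with $\|Q\|=1$. For the unconstrained class,*
$$\Lambda\le C_B(1+D_k)\big(1+NB^{2k}/k!^2\big).$$

*Proof.* Both parts use the identity
$$M(\vartheta)(\mathbb E_\vartheta T-\vartheta)=\int\big(Te^{\vartheta x}-(e^{\vartheta x})'\big)\,df .$$
Part (a) follows by linearity.

For (b), let $T$ be the polynomial of degree at most $k$ such that $\int TQ\,df=\int Q'df$ for all $Q$ of degree at most $k$. It is odd by symmetry, and $\|T\|^2=D_k$. Hence $\mathrm{var}(T)\le e^BD_k$. In the identity, we may subtract from $e^{\vartheta x}$ its Taylor polynomial of degree $k$. The remainder and its derivative are at most $C_BB^k/k!$ in absolute value on $[-1,1]$. Thus $\mathrm{bias}(T)\le C_B(1+\sqrt{D_k})B^k/k!$. ∎

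### Proof of Theorem 4

**(a)** For $\beta>2$, the integral $\int(1-x^2)^{\beta-3}dx$ converges, so $J_B(f)<\infty$. Assume now that $\beta\le2$.

*The order of $D_k$.* The orthogonal polynomials of $f$ are the Gegenbauer polynomials $C_n^\lambda$ with $\lambda=\beta-1/2$. They satisfy (Szegő 1975, §4.7)
$$(C_{n+1}^\lambda-C^\lambda_{n-1})'=2(n+\lambda)C_n^\lambda,\qquad C_1^\lambda=2\lambda x,\qquad\|C_n^\lambda\|^2=\frac{\lambda\,(2\lambda)_n}{(n+\lambda)\,n!},$$
where $(\cdot)_n$ is the rising factorial. Hence $\int(C_n^\lambda)'df$ equals $2\lambda$ for odd $n$ and $0$ for even $n$. It follows that
$$D_k=\sum_{n\le k,\ n\text{ odd}}\frac{(2n+2\beta-1)\,n!}{(2\beta)_{n-1}}\asymp\sum_{n\le k}n^{3-2\beta}.$$
The case $\lambda=0$ follows by continuity in $\beta$. So $D_k\asymp k^{4-2\beta}$ for $\beta<2$, and $D_k\asymp\log k$ for $\beta=2$.

*Upper bound.* Apply Lemma 2(b) with $k=\lceil\log N/\log\log N\rceil$, for which $k!=N^{1+o(1)}$.

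*Lower bound.* Let $Q$ have degree at most $k$, with $\|Q\|=1$ and $\int Q'df=\sqrt{D_k}$. Markov's inequality for polynomials states that $\|Q'\|_\infty\le k^2\|Q\|_\infty$ on $[-1,1]$. So $|Q|\ge\|Q\|_\infty/2$ on an interval of length $1/(2k^2)$, whose mass is at least $c\,k^{-2\max(\beta,1)}$. Hence there is $p=p(\beta)\ge2$ such that $|Q|,|Q'|,|Q''|\le k^p$ on $[-1,1]$ for large $k$.

Put $\varepsilon=k^{-p}$, $y(x)=\sinh(\varepsilon x)/\sinh\varepsilon$ and $P=Q\circ y$. The map $y$ preserves $[-1,1]$, where it satisfies $|y-x|\le\varepsilon^2$ and $|y'-1|\le\varepsilon^2$. Therefore $|P-Q|\le1$ and $|P'-Q'|\le1$.

The function $P$ is a sum of exponentials whose exponents have modulus at most $k\varepsilon$, which is at most $B$ for large $k$. Expanding $Q$ in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k\|Q\|_\infty$. The coefficients of $P$ thus have absolute sum at most
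$$C^kk^p\varepsilon^{-k}\le k^{(p+1)k}.$$
This is at most $\sqrt N$ for $k=\lfloor\log N/((2p+2)\log\log N)\rfloor$ and large $N$. Lemma 2(a) then gives, for every odd $T$,
$$\sqrt{D_k}\le1+2\|T\|+e^B\sqrt N\,\mathrm{bias}(T).$$
Since $D_k\to\infty$, we obtain $\Lambda\ge cD_k$, as required.

**(b)** *Upper bounds.* For $0<\varepsilon\le1$, take $T(x)=\varepsilon^{-1}\operatorname{sign}(x)\mathbf 1_{|x|>1-\varepsilon}$. It is nondecreasing, its oscillation is $2/\varepsilon$, and $\mathrm{var}(T)\le e^B/\varepsilon$. Moreover,
$$\int Te^{\vartheta x}df=\frac1\varepsilon\int_{1-\varepsilon}^1\sinh(\vartheta x)\,dx,\qquad\vartheta M(\vartheta)=\sinh\vartheta,$$
so $\mathrm{bias}(T)\le Be^B\varepsilon$. Choose $\varepsilon=N^{-1/3}$ for the first claim and $\varepsilon=\max(N^{-1/3},2/L)$ for the second.

*Lower bounds.* Let $T$ be odd and nondecreasing, with $\mathrm{var}(T)<\infty$. By Proposition 2, $\varepsilon=\mathrm{bias}(T)$ is positive. Define
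$$P_1(x)=\frac{\sinh(Bx)}{\sinh B},\qquad P_2(x)=\frac{\sinh(Bx/2)}{\sinh(B/2)}-P_1(x).$$
Then $\int P_1'df=1$, $\int P_2'df=0$, and
$$\frac{P_2(x)}{P_1(x)}=\frac{\cosh(B/2)}{\cosh(Bx/2)}-1\ge c_B(1-|x|).$$
Since $TP_1\ge0$, Lemma 2(a) gives a constant $C=C_B$ such that
$$\int TP_1\,df\ge1-C\varepsilon,\qquad\int(1-|x|)\,TP_1\,df\le C\varepsilon .$$

If $\varepsilon>1/(4C)$, then $N\varepsilon^2$ is at least of order $N$, and both lower bounds hold. Otherwise, let $I=\{x:1-|x|\le4C\varepsilon\}$, so that $f(I)=4C\varepsilon$. The two inequalities give $\int_ITP_1\,df\ge3/4-1/4$. Since $|P_1|\le1$,
$$\int_I|T|\,df\ge1/2.$$
By Cauchy-Schwarz, $\mathrm{var}(T)\ge1/(16C\varepsilon)$. Hence $\mathrm{var}(T)+N\varepsilon^2\ge cN^{1/3}$. If also $|T|\le L/2$, the same display gives $\varepsilon\ge1/(4CL)$, so $N\varepsilon^2\ge cN/L^2$. ∎

### Proof of Theorem 5

The upper bounds in (a) and (b) follow from $\Pi_f(N)\le B^2N$.

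**(a)** The functions $e^{x\vartheta}$ and $\vartheta e^{x\vartheta}$, for $x\in\mathcal X$, are linearly independent on $[-B,B]$. So $\vartheta M(\vartheta)$ is at positive uniform distance from the finite-dimensional span of the $e^{x\vartheta}$. Hence $\inf_T\mathrm{bias}(T)>0$.

**(b)** Let $\mathcal X\subset x_0+h\mathbb Z$ with $h>0$. It suffices to consider odd $T$ with $\mathrm{var}(T)\le N$. By Cauchy-Schwarz, the function
$$H(z)=\int Te^{zx}df-zM(z)$$
is entire, and it is $O(\sqrt N)$ on each compact set, uniformly in $T$. On $[-B,B]$, we have $|H|\le M(B)\,\mathrm{bias}(T)$. At $z_0=2\pi i/h$, the function $e^{z_0x}$ is constant on $\mathcal X$, with modulus one. Since $\int T\,df=0$, we get $|H(z_0)|=2\pi/h$.

The map $w\mapsto B(w+w^{-1})/2$ sends the unit circle onto $[-B,B]$, and sends some $w_0$ with $|w_0|>1$ to $z_0$. Compose $H$ with this map and fix $0<\varepsilon<1$. Hadamard's three-circles theorem, with radii $1$, $|w_0|$ and $|w_0|^{1/\varepsilon}$, gives
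$$2\pi/h\le C_\varepsilon\,\mathrm{bias}(T)^{1-\varepsilon}N^{\varepsilon/2}.$$
Hence $\mathrm{bias}(T)\ge N^{-o(1)}$, uniformly in $T$.

**(c)** Write $x_1<\dots<x_K$ for the support points. Note that $K!$ and $K^K$ both equal $N^{\kappa+o(1)}$, while $C^K=N^{o(1)}$ for any constant $C>0$.

*Upper bound.* If $\deg Q\le K-1$ and $\|Q\|=1$, then $|Q(x_j)|\le\sqrt K$. The Lagrange basis polynomials of these nodes are at most $(2e)^K$ in absolute value on $[-1,1]$. With Markov's inequality, this gives $D_{K-1}\le C^K$. Lemma 2(b) yields $\Lambda\le C_B^K(1+N/K!^2)$.

*Lower bound.* Let $\varepsilon=B/(2K)$ and
$$P(x)=e^{Bx/2}\prod_{i=1}^K\sinh(\varepsilon(x-x_i)).$$
Its exponents lie in $[0,B]$, and its coefficients have absolute sum at most $\prod_i\cosh(\varepsilon x_i)\le e^{B/2}$. It vanishes on the support. By Lemma 2(a), every $T$ satisfies $\mathrm{bias}(T)\ge e^{-3B/2}|\int P'df|$.

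We have $|P'(x_j)|=\varepsilon e^{Bx_j/2}w_j$, where $w_j=\prod_{i\ne j}\sinh(\varepsilon|x_j-x_i|)$. By symmetry, $w_1=w_K$. Since $\sinh(y)/y$ increases for $y>0$,
$$w_j\le w_K\Big/\binom{K-1}{j-1},\qquad w_K\ge\Big(\frac{2\varepsilon}{K-1}\Big)^{K-1}(K-1)!\ge\Big(\frac B{eK}\Big)^{K-1}.$$
The reciprocals of these binomial coefficients, for $1<j<K$, sum to $O(1/K)$. The two extreme points therefore dominate:
$$\Big|\int P'df\Big|\ge\frac{\varepsilon w_K}K\big(e^{B/2}-e^{-B/2}-O(1/K)\big)\ge N^{-\kappa-o(1)}.$$
Hence $\Lambda\ge N^{1-2\kappa-o(1)}$. Proposition 1(b) covers the case $\kappa\ge1/2$.

**(d)** We construct two priors on one path that have different values of $\theta_{st}$ and almost the same data law. Constants may depend on $f$, $B$ and $q$.

*Matching conditional moments.* Let $p=2q+2$, and let $\pi_0$ be the uniform density on $[-B,B]$. Write $f_\vartheta(x)$ for the mass of $x$ under $f_\vartheta$. The functions $\vartheta\mapsto\vartheta^kf_\vartheta(x)$, for $0\le k\le p$ and $x\in\mathcal X$, are linearly independent. Their Gram matrix is thus invertible. For small $\gamma>0$, we can therefore add to $\pi_0$ an element of their span, of uniform norm $O(\gamma)$, to obtain a positive function $\pi_1$ with
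$$\int\vartheta^kf_\vartheta(x)\pi_1(\vartheta)\,d\vartheta=\int(\vartheta+\gamma)^kf_\vartheta(x)\pi_0(\vartheta)\,d\vartheta\qquad(0\le k\le p,\ x\in\mathcal X). \tag{8}$$
Summing the case $k=0$ over $x$ shows that $\pi_1$ is a probability density. Fix such a $\gamma$.

Under hypothesis $j\in\{0,1\}$, draw $\vartheta\sim\pi_j$ and $r\sim f_\vartheta$, and put $Y=\vartheta-j\gamma$. By (8), $r$ has the same law under both hypotheses. Given $r=x$, the variable $Y$ has the same first $p$ moments under both.

These finitely many conditional laws have bounded, compactly supported densities. Their characteristic functions $\chi_{j,x}$ are therefore square integrable and satisfy
$$|\chi_{j,x}(\lambda)|\le e^{-c\min(\lambda^2,1)},\qquad|\chi_{0,x}(\lambda)-\chi_{1,x}(\lambda)|\le C|\lambda|^{p+1}.$$

*Fixing the sum along a path.* Take $\ell\ge2$ independent copies. Let $g_j(\mathbf x)$ be the density at $0$ of $\sum_iY_i$, given that the comparisons equal $\mathbf x\in\mathcal X^\ell$. Fourier inversion gives $g_j(\mathbf x)=\frac1{2\pi}\int\prod_i\chi_{j,x_i}(\lambda)\,d\lambda$. Hence, uniformly in $\mathbf x$,
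$$|g_0(\mathbf x)-g_1(\mathbf x)|\le C\int_{-1}^1\ell\,|\lambda|^{p+1}e^{-c(\ell-1)\lambda^2}d\lambda+Ce^{-c(\ell-2)}\le C'\ell^{-p/2}.$$
Let $P$ be the common law of the $\ell$ comparisons. The number $\sum_{\mathbf x}P(\mathbf x)g_0(\mathbf x)$ is the density at $0$ of a sum of $\ell$ centered uniform variables, so it is at least $c\,\ell^{-1/2}$.

Now condition on $\sum_iY_i=0$. That is, use the prior with density proportional to $\prod_i\pi_j(\vartheta_i)$ on the hyperplane $\sum_i\vartheta_i=j\gamma\ell$. The law of the comparisons becomes proportional to $P(\mathbf x)g_j(\mathbf x)$. The total variation distance between the two resulting laws is
$$O(\ell^{(1-p)/2})=O(\ell^{-q-1/2}).$$

*Conclusion.* Under hypothesis $j$, use this conditioned prior independently on the $\ell^q$ paths. All paths have the same total, so the edge differences define a score vector in $\Theta_B(G_\ell)$ with $\theta_{st}=j\gamma\ell$. The two laws of the full data are at total variation distance $O(\ell^{-1/2})$. By the two-point bound, every estimator has maximal risk at least $(1-o(1))\gamma^2\ell^2/4$. ∎
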